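# Policy Gradient Play with a Mismatched Discount Can Diverge on the Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods discount rewards at a rate $\gamma$, but often weight the visited states at a different rate $\beta$. Common implementations use $\beta=1$, and the networked algorithm of Aydın and Eksin, as printed, uses $\beta=\sqrt\gamma$. We show that this mismatch can cause divergence even with exact Q-functions, full state feedback, and a policy class that contains the optimal gain.

For every $\gamma\in(0,1)$ and $\beta\in(0,1]$ with $\beta\ne\gamma$, there is a single-input linear quadratic problem on which the mean dynamics, started at the zero gain, keep the closed loop stable while the cost grows exponentially. Hence $\beta=\gamma$ is the only such rate that guarantees global convergence. With step sizes proportional to $\alpha/t$, the sampled algorithm diverges with probability tending to one as $\alpha\to0$. Both results hold for one agent and for teams of any size. The instances depend on $\beta$ and $\gamma$, are ill-conditioned, and are stabilizable but not controllable. For finite teams with state-independent sigmoid policies, we also show that the potential and the learning dynamics can be prescribed by unrelated polynomials.

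**Keywords:** Reinforcement learning, Markov potential games, policy gradient, linear quadratic control

## 1. Introduction

Policy gradient methods are attractive because their convergence to stationary points survives function approximation (Sutton et al. (1999)). In Markov potential games the guarantee extends to many agents, since their individual gradients are the partial gradients of one function (Leonardos et al. (2021)). Aydın and Eksin (2023) use this property to design a networked algorithm for general state and action spaces. The guarantee requires the state visited at step $h$ to receive weight $\gamma^h$. Their algorithm instead draws this step from a geometric distribution with ratio $\sqrt\gamma$, and most implementations omit the weights altogether (Thomas (2014); Nota and Thomas (2020)). In both cases the weight is $\beta^h$ with $\beta\ne\gamma$. One might expect this to be harmless for a rich policy class, because reweighting the states does not change the best action in any state. We show that this expectation fails on the linear quadratic regulator (LQR), where the true policy gradient converges globally.

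For every mismatch, we prove that there is an LQR instance whose optimal gain is the only rest point and is locally stable, yet learning from the zero gain sends the cost to infinity (Theorem 9). The sampled algorithm with small step sizes of order $1/t$ does the same with high probability (Theorem 10). The proof expresses the update through trigonometric moments of a feedforward signal (Lemma 4). A mismatch lets us choose the relevant moments freely (Lemmas 5 and 6). We choose them so that the feedforward gain amplifies itself, while the feedback gain that could stop it stays trapped (Lemma 7). We then treat finite games with bounded rewards (Theorem 11). These show that the convergence theorem of Aydın and Eksin does not hold with the printed sampling law (Corollary 12).

The closest work is by Nota and Thomas (2020). They show that the update with $\beta=1$ need not be a gradient, and that it can approach the worst policy when all states share one parameter. Pan et al. (2023) attribute such failures to state aliasing. Tabular policies still converge to the optimum under reweighting (Laroche and Tachet des Combes (2021); Wang et al. (2025)). Other studies bound the bias, remove it by letting $\gamma\to1$, or correct the weights (Baxter and Bartlett (2001); Nota (2022); Che et al. (2023)). Divergence is classical for temporal difference learning with off-policy data or nonlinear approximation (Baird (1995); Tsitsiklis and Van Roy (1997)), and gradient play can avoid equilibria in general-sum linear quadratic games (Mazumdar et al. (2019)). Our LQR instances have no aliasing, off-policy data, critic error, or conflict of interest. To our knowledge, divergence under these conditions has not been shown before. Our use of positive real functions is inspired by the analysis of recursive identification in Ljung (1977).

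## 2. Markov Potential Games and Linear Quadratic Teams

Agents $i\in\{1,\dots,N\}$ observe a common state $s_h$, draw actions $a_{i,h}$ from policies with parameters $\theta_i$, and receive rewards $r_{i,h}$. We use $h$ for time within a roll-out and $t$ for learning time. The value of agent $i$ is $u_i(\theta)=\mathbb E\sum_{h\ge0}\gamma^hr_{i,h}$. The game is a differentiable Markov potential game if some function $u$ satisfies $\nabla_iu_i=\nabla_iu$ for all $i$. All games below are teams: the agents share one reward $r_h$, and the potential is their common value.

**Definition 1 (Linear Quadratic Team)** *Each agent takes a scalar action. With $a_h=\sum_ia_{i,h}$, the dynamics and reward are*
$$s_{h+1}=As_h+Ba_h+w_h,\qquad r_h=-\tfrac12\big(s_h^\top\Lambda s_h+Ra_h^2\big),$$
*where $\Lambda\succ0$ and $R>0$. Agent $i$ plays $a_{i,h}=\theta_is_h+\sigma\xi_{i,h}$, where $\theta_i$ is a row vector, $\sigma>0$, and $\xi_{i,h}$ is standard normal. For a matrix $W\succ N\sigma^2BB^\top$, the vectors $s_0$ and $w_h$ are centered Gaussian with covariances $W$ and $W-N\sigma^2BB^\top$. All these random variables are independent.*

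For $N=1$ this is the discounted LQR with a Gaussian policy. Write $K=\sum_i\theta_i$ for the total gain, $L=A+BK$ for the closed loop, and $\operatorname{spr}$ for the spectral radius. When $\gamma\operatorname{spr}(L)^2<1$, define
$$P_K=\sum_{h\ge0}\gamma^h(L^\top)^h(\Lambda+RK^\top K)L^h,\qquad E_K=RK+\gamma B^\top P_KL. \tag{1}$$
The cost is
$$J(K)=-u(\theta)=\frac{\operatorname{tr}(P_KW)+N\sigma^2R}{2(1-\gamma)}. \tag{2}$$

We use the following known facts, applied to the pair $(\sqrt\gamma A,\sqrt\gamma B)$ (Fazel et al. (2018); Bu et al. (2019)). If the set $\{K:\gamma\operatorname{spr}(L)^2<1\}$ is nonempty, then $J$ has exactly one stationary point $K^*$ in it. This point is the optimal gain and the only zero of $E_K$. The gradient flow of $J$ converges to $K^*$ from every point of the set.

## 3. Policy Gradient Play with a Mismatched Discount

Algorithm 1 is random-horizon policy gradient play in which the first horizon has a general rate $\beta\in(0,1]$.

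---

**Algorithm 1** Policy Gradient Play with State Discount $\beta$

**for** $t=1,2,\dots$ **do**

1. Draw $\mathcal T_1$ with $\mathbb P(\mathcal T_1=h)=(1-\beta)\beta^h$ and play until step $\mathcal T_1$. If $\beta=1$, start from the stationary distribution and set $\mathcal T_1=0$.
2. Draw $\mathcal T_2$ with $\mathbb P(\mathcal T_2\ge h)=\gamma^{h/2}$, continue playing, and compute $\hat Q=\sum_{h=0}^{\mathcal T_2}\gamma^{h/2}r_{\mathcal T_1+h}$.
3. Each agent sets $\theta_{i,t+1}=\theta_{i,t}+\alpha_t\hat Q\,\nabla_i\log\pi_{i,\theta_t}(a_{i,\mathcal T_1}\mid s_{\mathcal T_1})$.

**end for**

---

The estimate $\hat Q$ is unbiased for the $\gamma$-discounted Q-function $Q^\theta$. The mean direction of agent $i$ is therefore
$$F_i(\theta)=\mathbb E_{s\sim d_\beta,\,a\sim\pi_\theta}\big[Q^\theta(s,a)\,\nabla_i\log\pi_{i,\theta}(a_i\mid s)\big], \tag{3}$$
where $d_\beta$ is the law of $s_{\mathcal T_1}$.

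The choice $\beta=\gamma$ gives the estimator of Zhang et al. (2020), for which $F_i=(1-\gamma)\nabla_iu$. The choice $\beta=1$ gives the usual on-policy actor update with an exact discounted critic. Aydın and Eksin (2023) draw both horizons from the same law, which gives $\beta=\sqrt\gamma$. Their agents also exchange parameter estimates over a network. Each policy below depends only on its owner's parameters, so this exchange has no effect and our results hold for every network.

In a linear quadratic team, we work on the domain
$$\mathcal K=\{K:\max(\beta,\gamma)\operatorname{spr}(L)^2<1\}.$$
For $\beta=1$ this is the set of stabilizing gains.

**Lemma 2 (Mean Update)** *For $K\in\mathcal K$, every agent has $F_i(\theta)=-G(K)$, where*
$$G(K)=E_K\Sigma_K,\qquad \Sigma_K=\sum_{h\ge0}\beta^hL^hW(L^\top)^h. \tag{4}$$

**Proof** Up to a constant, the Q-function at total action $a$ is
$$-\tfrac12\big[s^\top\Lambda s+Ra^2+\gamma(As+Ba)^\top P_K(As+Ba)\big].$$
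The score of agent $i$ is $\xi_is^\top/\sigma$. Given $s$, the product of the two has mean $-E_Kss^\top$. The covariance of $s_h$ is $\sum_{j\le h}L^jW(L^\top)^j$. Its average with weights $(1-\beta)\beta^h$, or its limit if $\beta=1$, is $\Sigma_K$. ■

After rescaling time by $N$, the mean dynamics of the total gain are
$$\dot K=-G(K). \tag{5}$$
Since $\Sigma_K\succ0$, the only possible rest point is $K^*$, whatever the value of $\beta$.

## 4. Divergence of Policy Gradient Play in Linear Quadratic Teams

Fix $\beta\ne\gamma$ and let $\tau=\gamma/\beta$. We first normalize the rates and use the freedom to choose state coordinates.

**Lemma 3 (Change of Coordinates)** *Let $g$ be the field (4) computed from data $(\tilde A,\tilde B,\tilde\Lambda,R,\tilde W)$, with $(1,\tau)$ in place of $(\beta,\gamma)$. Let $M\succ0$ and $T=M^{1/2}$. Then the data*
$$A=\beta^{-1/2}T\tilde AT^{-1},\quad B=\beta^{-1/2}T\tilde B,\quad \Lambda=T^{-1}\tilde\Lambda T^{-1},\quad W=T\tilde WT$$
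*turn (5) into $\dot{\tilde K}=-g(\tilde K)M$, where $\tilde K=KT$.*

**Proof** We have $L=\beta^{-1/2}T\tilde LT^{-1}$. Substitution gives $P=T^{-1}\tilde PT^{-1}$, $E=\tilde ET^{-1}$ and $\Sigma=T\tilde\Sigma T$. Hence $G(K)T=g(\tilde K)M$. ■

The normalized state is $(y,x)\in\mathbb R^m\times\mathbb R^n$, with noise-free dynamics
$$y_{h+1}=Zy_h,\qquad x_{h+1}=Zx_h+(1,0,\dots,0)^\top a_h. \tag{6}$$
Here $Z$ moves each coordinate to the next position and drops the last one. Thus $y$ acts as a clock, and $x_h=(a_{h-1},\dots,a_{h-n})$ stores past actions. We split the gain into a feedforward part $k=(k_0,\dots,k_{m-1})$ and a feedback part $\kappa=(\kappa_1,\dots,\kappa_n)$. We split $g=(g_k,g_\kappa)$ in the same way and write all four blocks as columns.

We identify a vector $v\in\mathbb R^m$ with the polynomial $v(z)=\sum_jv_jz^j$. For an integer $d\ge1$ and a number $\mu>0$, set
$$p(z)=(1-\mu z)^d,\qquad n=d+1,\qquad \sum_{j=1}^nq_jz^j=zp(z).$$
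Let $\mathbf q=(f,q)$ with $f\in\mathbb R^m$, and let $\mathbf e$ be the first coordinate vector of the $y$-block. The remaining data are
$$\tilde\Lambda=\mathbf q\mathbf q^\top+\epsilon I,\qquad R=\epsilon,\qquad \tilde W=\mathbf e\mathbf e^\top+\epsilon I. \tag{7}$$

Write $\oint$ for the average over the unit circle. For a real polynomial $v$, define the real numbers $c_j$ and the $n\times n$ matrix $H$ by
$$\Psi(z)=\tau\,p(1/z)\,p(\tau z),\qquad c_j=\oint|v(z)|^2\,\Psi(z)\,z^j,\qquad H_{ij}=c_{i-j}+(1+\tau^j)c_{i+j}. \tag{8}$$

**Lemma 4 (Moment Representation)** *For $(\kappa,\epsilon)$ near zero, $g_k$ and $g_\kappa$ are polynomials in $k$ of degrees at most one and two, with coefficients smooth in $(\kappa,\epsilon)$. Let a superscript $(j)$ denote the homogeneous part of degree $j$ at $\epsilon=0$. Then, for $v\in\mathbb R^m$,*
$$v^\top g_k^{(1)}(v,0)=c_0,\qquad g_\kappa^{(2)}(v,\kappa)=(c_1,\dots,c_n)^\top+H\kappa+O(\|\kappa\|^2), \tag{9}$$
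*and at $\kappa=0$,*
$$v^\top g_k^{(0)}=\oint\overline{f(z)}\;\tau z\,p(\tau z)\,v(z). \tag{10}$$

The proof is in Section 7.1. Without a mismatch we would have $\Psi=|p|^2$ on the circle and $c_0>0$, so the update would shrink a large feedforward signal $v$. With a mismatch, $c_0$ can be negative. This alone does not give divergence, because the feedback gain adapts at a rate of order $\|k\|^2$ and may undo the effect. We also need $c_1=\dots=c_n=0$ and stability of the resulting feedback equilibrium. The next lemma removes the obstructions to these requirements.

**Lemma 5 (No Positive Real Multiplier)** *For every positive $\tau\ne1$, there are $d\ge1$ and $\mu>0$ with $\max(1,\tau)\mu^2<1$ such that:*

**a)** *no nonzero real polynomial $b$ of degree at most $d+2$ has $\operatorname{Re}(\Psi b)\ge0$ on the unit circle;*

**b)** *the functions $\operatorname{Re}(\Psi z^j)$, $j\ge-d$, are linearly independent on the unit circle.*

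**Lemma 6 (A Self-Amplifying Signal)** *For these $d$ and $\mu$, there are a real polynomial $v$ with $\|v\|=1$ and a matrix $M_x\succ0$ such that $c_0<0$, $c_1=\dots=c_n=0$, and all eigenvalues of $M_xH$ have positive real part.*

The proofs are in Sections 7.2 and 7.3. We can now complete the instance. Let $\omega=-c_0>0$, and pad $v$ with zeros so that $m>\deg v+n$. Choose $f$ to be the multiple of $\tau zp(\tau z)v(z)$ for which (10) equals $c_0$. For a small $\delta>0$, set
$$\epsilon=\delta^3,\qquad M=\operatorname{diag}\big(vv^\top+\epsilon I,\ \delta^8M_x\big). \tag{11}$$
Lemma 3 gives a linear quadratic team for any $N$ and any sufficiently small $\sigma$. Its matrix $A$ is nilpotent.

Let $X\succ0$ solve the Lyapunov equation $XM_xH+(M_xH)^\top X=I$. We measure the size and direction of $k$ by
$$\rho=1+v^\top k,\qquad \zeta=(I-vv^\top)k/\rho,$$
and define
$$\phi_1=\frac{\kappa^\top X\kappa}{\delta^2}+\frac1\rho,\qquad \phi_2=\frac{\|\zeta\|^2}{\delta^4},\qquad \mathcal R=\{K:\rho>0,\ \phi_1\le4,\ \phi_2\le4\}.$$
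At $K=0$ we have $\rho=1$, $\phi_1=1$ and $\phi_2=0$. A dot denotes the derivative along (5).

**Lemma 7 (Trapping Region)** *If $\delta$ is small enough, then at every point of $\mathcal R$:*

**a)** $\operatorname{spr}(L)\le1/2$;

**b)** $\omega/2\le\dot\rho/\rho\le2\omega$;

**c)** *for $i=1,2$, if $\phi_i\ge2$ then $\dot\phi_i<0$.*

**Proof** The constants in $O(\cdot)$ do not depend on $\delta$. On $\mathcal R$,
$$\rho\ge\tfrac14,\qquad \|\kappa\|=O(\delta),\qquad \|\zeta\|\le2\delta^2,\qquad k=(\rho-1)v+\rho\zeta .$$
The normalized closed loop is block triangular. Its eigenvalues depend only on $\kappa$ and vanish at $\kappa=0$, which gives a).

By Lemma 4 and the choice of $f$, we have $\|g_k\|=O(\rho)$ and
$$v^\top g_k=c_0(\rho-1)+c_0+O(\delta\rho)=\rho\,(-\omega+O(\delta)).$$
Since $\dot\rho=-(1+\epsilon)v^\top g_k$, part b) follows.

Next, $(I-vv^\top)\dot k=-\epsilon(I-vv^\top)g_k$, so $\dot\zeta=-(\dot\rho/\rho)\zeta+O(\delta^3)$. Therefore
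$$\tfrac{d}{dt}\|\zeta\|^2\le-\omega\|\zeta\|^2+O(\delta^3)\|\zeta\|.$$
This is negative when $\|\zeta\|\ge\delta^2$, which proves c) for $\phi_2$.

Finally, $k/\rho=v+O(\delta^2+1/\rho)$. Lemmas 4 and 6 give $g_\kappa=\rho^2[H\kappa+O(\delta^2+1/\rho)]$. Hence
$$\dot\phi_1\le-\delta^6\rho^2\big[\|\kappa\|^2-O(\delta)(\delta^2+1/\rho)\big]-\frac{\omega}{2\rho}. \tag{12}$$
If $\rho\le\delta^{-2}$, the right side is at most $O(\delta^3)-\omega\delta^2/2<0$. If $\rho>\delta^{-2}$ and $\phi_1\ge2$, then $\kappa^\top X\kappa\ge\delta^2$. The bracket in (12) is then at least $\delta^2/\|X\|-O(\delta^3)>0$. ■

A discounted optimal gain need not be stabilizing, and this could obstruct convergence for a trivial reason. The next lemma rules that out in our instance.

**Lemma 8 (Local Stability of the Optimum)** *If $\delta$ is small enough, then $K^*\in\mathcal K$, and $K^*$ is locally exponentially stable for (5).*

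The proof is in Section 7.4. We fix $\delta$ so that Lemmas 7 and 8 hold.

**Theorem 9** *Let $\gamma\in(0,1)$, $\beta\in(0,1]$, $\beta\ne\gamma$ and $N\ge1$. There are a linear quadratic team with $N$ agents and nilpotent $A$, and constants $C,\omega>0$, such that:*

**a)** *the optimal gain lies in $\mathcal K$, is the only rest point of (5), and is locally exponentially stable;*

**b)** *from every initial gain in a neighborhood of $0$, the solution of (5) exists for all $t\ge0$ and satisfies*
$$\operatorname{spr}(A+BK(t))\le\tfrac12,\qquad J(K(t))\ge e^{\omega t}/C.$$

*Consequently, $\beta=\gamma$ is the only rate in $(0,1]$ for which (5) converges to $K^*$ from all of $\mathcal K$ in every linear quadratic team with $K^*\in\mathcal K$.*

**Proof** Part a) follows from Lemma 8 and $\Sigma_K\succ0$.

The open set $\{\rho>0,\ \phi_1<2,\ \phi_2<2\}$ contains $0$. By Lemma 7, a solution that starts there cannot leave it, and
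$$\rho(0)e^{\omega t/2}\le\rho(t)\le\rho(0)e^{2\omega t}.$$
On bounded time intervals the solution thus stays in a compact subset of $\mathcal R\subset\mathcal K$, so it exists for all time. Since $P_K\succeq\Lambda+RK^\top K$, equation (2) bounds $J$ below by a positive multiple of $1+\|K\|^2$. As $\rho$ is affine in $K$, there is a constant $C_0$ with
$$J(K)\ge\rho^2/C_0. \tag{13}$$
This proves b). For $\beta=\gamma$, equation (5) is a rescaled gradient flow of $J$, which converges by the facts recalled in Section 2. ■

Sampling noise does not prevent the divergence.

**Theorem 10** *In the team constructed for Theorem 9, run Algorithm 1 from $\theta=0$ with $\alpha_t=\alpha/(Nt)$ and $0<\alpha\le1/(40\omega)$. There is a constant $C$, independent of $\alpha$, such that with probability at least $1-C\alpha^2$,*
$$\operatorname{spr}(A+BK_t)\le\tfrac12\quad\text{and}\quad J(K_t)\ge t^{\omega\alpha}/C\qquad\text{for all }t\ge1.$$

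The proof is in Section 7.5.

The clock in (6) is not controllable. However, solutions of (5) depend continuously on the data over finite times. For any prescribed cost level, the solution from $K=0$ therefore exceeds that level on an open set of instances, which includes controllable ones.

## 5. Finite Games with Arbitrary Learning Dynamics

Linear quadratic teams have unbounded rewards and scores. We now give examples that satisfy the boundedness and smoothness assumptions of Aydın and Eksin (2023). As in Nota and Thomas (2020), these examples use policies that ignore the state. Agent $i$ chooses $a_i\in\{-1,1\}$ with probability
$$\pi_{i,\theta}(a_i\mid s)=\frac{e^{a_i\theta_i}}{2\cosh\theta_i}. \tag{14}$$
Its mean action is $x_i=\tanh\theta_i$. Its score $a_i-x_i$ is bounded and Lipschitz in $\theta_i$. The games are episodic, and for $\beta=1$ we interpret (3) as the unweighted sum over an episode.

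**Theorem 11** *Let $\gamma\in(0,1)$ and $\beta\in(0,1]$ with $\beta\ne\gamma$. Let $U,Y_1,\dots,Y_N$ be arbitrary real polynomials on $\mathbb R^N$. There is a team with finitely many states in which the policies (14) give*
$$u(\theta)=U(x),\qquad F_i(\theta)=(1-x_i^2)\,Y_i(x)\quad\text{for all }i.$$

**Proof** Choose $D\ge3$ so that all the given polynomials have degree at most $D-2$ in each variable. The state records the history of play. The only reward is paid at step $D$, after which the game is absorbed. This reward is a polynomial $\mathsf r$ in the variables $a_{i,h}$, $1\le h\le D$, that is affine in each variable.

The actions are independent, so
$$u=\gamma^D\,\mathsf r(x,\dots,x),\qquad F_i=\nu(1-x_i^2)\sum_{h=1}^D\beta^h\gamma^{D-h}\frac{\partial\mathsf r}{\partial a_{i,h}}(x,\dots,x),$$
where $\nu=1-\beta$ if $\beta<1$ and $\nu=1$ otherwise.

For a polynomial $\psi$, form $\hat\psi$ by replacing each power $x_i^j$ with $a_{i,3}\cdots a_{i,j+2}$. Take
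$$\mathsf r=\gamma^{-D}\hat U+\sum_i(a_{i,2}-a_{i,1})\,\hat\psi_i .$$
The sum vanishes at $(x,\dots,x)$, so $u=U(x)$.

The first term of $\mathsf r$ contributes $(1-x_i^2)b_i(x)$ to $F_i$, where $b_i$ is a polynomial satisfying the same degree bound. The sum contributes only through $h=1,2$, and gives
$$(1-x_i^2)\,\nu\beta\gamma^{D-2}(\beta-\gamma)\,\psi_i(x).$$
It remains to set $\psi_i=(Y_i-b_i)/\big(\nu\beta\gamma^{D-2}(\beta-\gamma)\big)$. ■

For example, $Y=-\nabla U$ makes the mean dynamics perform exact gradient descent on the common value. For $N=2$, the choice $Y=(x_2,-x_1)$ conserves $\sinh^2\theta_1+\sinh^2\theta_2$, so every nonzero trajectory is periodic, whatever the potential.

**Corollary 12** *Let $\gamma\in(0,1)$, $\beta=\sqrt\gamma$ and $N\ge1$. There is a finite team with policies (14) in which Algorithm 1, with $\alpha_t=\alpha/t$ for any $\alpha>0$ and any initial parameters, satisfies $\|\nabla u(\theta_t)\|^2\to N$ almost surely and in expectation.*

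**Proof** Take $U=\sum_ix_i$ and $Y_i=-x_i$. The estimates are bounded. Writing $\mathcal F_t$ for the history before iteration $t$, we get
$$\mathbb E[\theta_{i,t+1}^2\mid\mathcal F_t]\le\theta_{i,t}^2-2\alpha_t\frac{\theta_{i,t}\tanh\theta_{i,t}}{\cosh^2\theta_{i,t}}+C\alpha_t^2 .$$
By the almost supermartingale theorem (Robbins and Siegmund (1971)), $\theta_{i,t}^2$ converges almost surely and the subtracted terms are summable. Since $\sum_t\alpha_t=\infty$, the limit is zero. Hence $\|\nabla u\|^2=\sum_i(1-x_i^2)^2\to N$. Bounded convergence gives the limit in expectation. ■

The pseudocode of Aydın and Eksin shifts the roll-out indices by one step. Actions at step $0$ have no effect in these games, so the shift only multiplies the mean update by a positive constant. Thus their Lemma 5 (unbiasedness) and Theorem 8 ($\mathbb E\|\nabla u(\theta_t)\|^2\to0$) fail for the printed sampling law. Drawing the first horizon with ratio $\gamma$ removes the mismatch.

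## 6. Conclusion

Among geometric weightings of the visited states, only the one that matches the reward discount makes policy gradient play globally convergent on all linear quadratic teams. An expressive policy class and an exact critic do not prevent divergence.

These are worst-case results for plain gradient updates. The instances come from an existence argument and have not been simulated, and we make no claim about how often divergence occurs in applications. The natural gradient avoids the mechanism: the Fisher matrix under $d_\beta$ is $\Sigma_K/\sigma^2$, so $\beta$ cancels from the update. Whether divergence can occur with adaptive methods such as Adam remains open.

## 7. Appendix

### 7.1. Proof of Lemma 4

We omit the tildes. The matrix $W$ is a weighted sum of matrices $s_0s_0^\top$, where $s_0$ is either $\mathbf e$, with weight $1$, or a coordinate vector, with weight $\epsilon$. Hence $g$ is the same weighted sum of the vectors $\sum_h\lambda_hs_h$, where $s_h=L^hs_0$, $a_h=Ks_h$ and
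$$\lambda_h=E_Ks_h=Ra_h+\sum_{j\ge1}\tau^j\Big[(L^{j-1}B)^\top\Lambda s_{h+j}+R\,(KL^{j-1}B)\,a_{h+j}\Big]. \tag{15}$$

The vector $L^{j-1}B$ has zero $y$-block, so neither it nor $KL^{j-1}B$ depends on $k$. The block $y_h$ does not depend on the gain, while $x_h$ and $a_h$ are affine in $k$. Thus $\lambda_h$ is affine in $k$, which gives the degree bounds. For small $\kappa$, the matrices $P_K$ and $\Sigma_K$ solve nonsingular Lyapunov equations, which gives smoothness.

Now let $\epsilon=0$, so that $s_0=\mathbf e$. Set
$$\ell(z)=1-\sum_{j=1}^n\kappa_jz^j,\qquad \chi(z)=\frac{zp(z)}{\ell(z)}.$$
Since $a_h=k_h+\sum_j\kappa_ja_{h-j}$, the actions have generating function $k(z)/\ell(z)$. The outputs $o_h=\mathbf q^\top s_h$ have generating function $f+\chi k$, and $\mathbf q^\top L^{j-1}B$ is the $j$th coefficient $\chi_j$ of $\chi$. Equation (15) becomes $\lambda_h=\sum_{j\ge1}\tau^j\chi_jo_{h+j}$.

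For small $\kappa$ and any square-summable real sequence $b_h$, Parseval's identity gives
$$\sum_h\lambda_hb_h=\oint\overline{\big(f(z)+\chi(z)k(z)\big)}\;\chi(\tau z)\,b(z). \tag{16}$$

With $b_h=v^\top y_h=v_h$, the left side is $v^\top g_k$. Setting $\kappa=0$ gives (10) and the first identity in (9).

With $b_h=a_{h-i}$, the left side is the $i$th entry of $g_\kappa$. Its quadratic part at $k=v$ is
$$\oint\frac{|v(z)|^2\,\Psi(z)\,z^i}{\ell(1/z)\,\ell(z)\,\ell(\tau z)} .$$
At $\kappa=0$ this equals $c_i$. Differentiating there with respect to $\kappa_j$ multiplies the integrand by $z^{-j}+(1+\tau^j)z^j$, which gives $H_{ij}$. ■

### 7.2. Proof of Lemma 5

We will always choose $\mu<1$. On the unit circle, $\Psi=\tau|p|^2\,p(\tau z)/p(z)$. Suppose a nonzero real polynomial $b$ has $\operatorname{Re}(\Psi b)\ge0$ there. Then
$$\Phi(z)=b(z)\,\frac{p(\tau z)}{p(z)}$$
is analytic near the closed unit disc and has nonnegative real part on its boundary. It is not identically zero, and $\Phi(0)$ is real. By the minimum principle,
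$$\operatorname{Re}\Phi(z)>0\quad\text{for }|z|<1. \tag{17}$$

*Part a) for $\tau>1$.* Take $d=1$ and $1/\tau<\mu<1/\sqrt\tau$. Then $\Phi$ vanishes at the point $1/(\mu\tau)$ of the open disc, contradicting (17).

*Part a) for $\tau<1$.* For $|z|=1$ and $z\ne1$, we have $\operatorname{Re}\frac1{1-z}=\frac12$. As $z\to1$, we have $\operatorname{Re}\frac1{1-\tau z}\to\frac1{1-\tau}>1$. By continuity, there are $\mu\in(0,1)$, $|z_0|<1$ and $\eta>0$ with
$$\operatorname{Re}\Big[\frac1{1-\mu z_0}-\frac1{1-\mu\tau z_0}\Big]\le-\frac12-\eta. \tag{18}$$
These choices do not depend on $d$. Choose $d$ so large that $d\eta-1>2/(1-|z_0|^2)$.

Suppose $\deg b\le d+2$. By (17), every zero $z_j$ of $b$ has $|z_j|\ge1$. Hence
$$\operatorname{Re}\frac{z_0b'(z_0)}{b(z_0)}=\sum_j\Big(1-\operatorname{Re}\frac1{1-z_0/z_j}\Big)\le\frac{d+2}{2}.$$
The logarithmic derivative of $p(\tau z)/p(z)$ at $z_0$, multiplied by $z_0$, is $d$ times the bracket in (18). Therefore
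$$\operatorname{Re}\frac{z_0\Phi'(z_0)}{\Phi(z_0)}\le1-d\eta<-\frac2{1-|z_0|^2}.$$
The Schwarz–Pick inequality for maps into the right half-plane states that $|\Phi'(z_0)|\le2\operatorname{Re}\Phi(z_0)/(1-|z_0|^2)$. This contradicts the last display.

*Part b).* Suppose $\operatorname{Re}(\Psi b)=0$ on the circle, where $b$ is a nonzero real Laurent polynomial with lowest exponent $j_-\ge-d$ and highest exponent $j_+$. Then
$$p(1/z)\,p(\tau z)\,b(z)=-p(z)\,p(\tau/z)\,b(1/z)$$
for all $z\ne0$. Comparing highest exponents gives $j_+=-j_-\le d$.

The zeros of $p(z)p(\tau/z)$ are $1/\mu$ and $\mu\tau$. The zeros of $p(1/z)p(\tau z)$ are $\mu$ and $1/(\mu\tau)$. These two sets are disjoint, because none of $\mu$, $\tau$ and $\mu\tau$ equals $1$. Thus $p(z)p(\tau/z)$ divides $b$. The exponents of this divisor already range from $-d$ to $d$, so $b$ is a real constant multiple of it. On the circle, $\Psi b$ is then a nonzero real multiple of $|\Psi|^2$, a contradiction. ■

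### 7.3. Proof of Lemma 6

Let $\mathcal C\subset\mathbb R^{3n}$ be the set of vectors $(c_j)_{1-n\le j\le2n}$ obtained from real polynomials $v$ of arbitrary degree. By the Fejér–Riesz theorem, the functions $|v|^2$ are exactly the nonnegative cosine polynomials. Hence $\mathcal C$ is a convex cone.

For a real Laurent polynomial $b$,
$$\sum_jb_jc_j=\oint|v|^2\operatorname{Re}(\Psi b).$$
The function $\operatorname{Re}(\Psi b)$ is continuous and even in the angle. Testing against symmetrized Fejér kernels shows that this functional is nonnegative on $\mathcal C$ only if $\operatorname{Re}(\Psi b)\ge0$ on the circle.

By Lemma 5b), no nonzero functional vanishes on $\mathcal C$, so $\mathcal C$ has nonempty interior. Let $\Pi$ be the projection onto the coordinates $c_0,\dots,c_{n+1}$, and recall that $n+1=d+2$. By Lemma 5a), the convex cone $\Pi\mathcal C$ lies in no closed half-space. It is therefore all of $\mathbb R^{n+2}$.

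Take an interior point $c'$ of $\mathcal C$ and a point $c''\in\mathcal C$ with $\Pi c''=-\Pi c'$. Then $c=c'+c''$ is an interior point with
$$c_0=c_1=\dots=c_{n+1}=0. \tag{19}$$
All changes of $c$ below are small enough to remain in the interior.

Under (19), the first column of $H$ vanishes:
$$H=\begin{pmatrix}0&\psi^\top\\0&H_0\end{pmatrix}.$$
Let $\Delta_1$ be the determinant of the matrix with rows $\psi^\top,\psi^\top H_0,\dots,\psi^\top H_0^{n-2}$. Let $\Delta_2$ be the minor of $H$ obtained by deleting the last row and the first column. Both are polynomials in the coordinates not fixed by (19).

If $c_{-1}=1$ and all other coordinates vanish, then $H$ is the superdiagonal shift and $\Delta_1=\Delta_2=1$. So neither polynomial is identically zero. After a small change of the free coordinates, we may assume $\Delta_1\Delta_2\ne0$.

The condition $\Delta_1\ne0$ says that $(H_0,\psi^\top)$ is observable. By pole placement (Wonham (1967)), there is a real vector $b$ such that all eigenvalues of $H_0+b\psi^\top$ equal $1$. Set
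$$S=\begin{pmatrix}1&b^\top\\0&I\end{pmatrix},\qquad M_x=SS^\top\succ0.$$
Then $M_xH$ is similar to
$$S^\top HS=\begin{pmatrix}0&\psi^\top\\0&H_0+b\psi^\top\end{pmatrix},$$
which has a simple eigenvalue $0$ and all other eigenvalues equal to $1$.

Keep $M_x$ fixed and move $c_{n+1}$ away from zero. The first column of $H$ becomes $(0,\dots,0,(1+\tau)c_{n+1})^\top$, so
$$\det H=(-1)^{n+1}(1+\tau)\Delta_2\,c_{n+1}+O(c_{n+1}^2).$$
Choose a small $c_{n+1}$ with $\det H>0$. The $n-1$ eigenvalues of $M_xH$ near $1$ have positive real parts and a positive product. The remaining eigenvalue is therefore real and positive.

Finally, make $c_0$ negative and small enough that all eigenvalues keep positive real part. The coordinates $c_1,\dots,c_n$ are still zero. The resulting vector belongs to $\mathcal C$, so it comes from some nonzero $v$. Normalizing $v$ multiplies $c$ and $H$ by a positive number. ■

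### 7.4. Proof of Lemma 8

We work with the normalized data and omit the tildes. First let $\epsilon=0$ and $K^\circ=-\mathbf q^\top A$. Since $\mathbf q^\top B=1$, the closed loop satisfies $\mathbf q^\top L=0$.

This gain has $1-\sum_j\kappa_jz^j=p(z)$, so the eigenvalues of $L$ are $0$ and $\mu$. As $\max(1,\tau)\mu^2<1$, it lies in the normalized domain. Moreover, $P_{K^\circ}=\mathbf q\mathbf q^\top$ and $E_{K^\circ}=0$.

The derivative $P'$ of $P_K$ in a direction $\Delta$ solves
$$P'=\tau L^\top P'L+\Delta^\top E_K+E_K^\top\Delta .$$
At a zero of $E_K$ we thus have $P'=0$, and the derivative of $E_K$ is $(R+\tau B^\top P_KB)\Delta$. At $K^\circ$ this equals $\tau\Delta$.

By the implicit function theorem, $E_K$ has a zero near $K^\circ$ for every small $\epsilon>0$. This zero lies in the domain, and it corresponds to $K^*$ by the facts in Section 2. In the original coordinates, the linearization of (5) at $K^*$ is
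$$\dot\Delta=-(R+\gamma B^\top P_{K^*}B)\,\Delta\,\Sigma_{K^*}.$$
It is exponentially stable, because the scalar in parentheses is positive and $\Sigma_{K^*}\succ0$. ■

### 7.5. Proof of Theorem 10

Constants may depend on the instance, but not on $\alpha$ or $t$. Write
$$D_t=K_{t+1}-K_t=-\frac{\alpha}{t}\,\hat G_t,\qquad \mathbb E[\hat G_t\mid\mathcal F_t]=G(K_t),\qquad K_1=0.$$

*Moments.* On $\mathcal R$, the closed loop is block triangular. Its diagonal blocks range over a compact set of matrices with spectral radius at most $1/2$, and its off-diagonal block has norm $O(\rho)$. Hence $\|L^h\|\le C\rho(3/4)^h$.

Given the horizons, the states and total actions in a roll-out are therefore centered Gaussian, with standard deviations $O(\rho)$ and $O(\rho^2)$ uniformly in time. By Minkowski's inequality, $\hat Q$ has $L^4$ norm $O(\rho^4)$. Each score has $L^4$ norm $O(\rho)$. Thus
$$\mathbb E\big[\|\hat G_t\|^2\mid\mathcal F_t\big]\le C\rho_t^{10}\quad\text{whenever }K_t\in\mathcal R. \tag{20}$$

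Let $t^*$ be the first $t$ at which $K_t\notin\mathcal R$ or $\rho_t>e\,t^{2\omega\alpha}$. Since $20\omega\alpha\le1/2$, inequality (20) gives
$$\mathbb E\sum_{t<t^*}\|D_t\|^2\le C\alpha^2\sum_{t\ge1}t^{-3/2}\le C'\alpha^2. \tag{21}$$

*Accumulated error.* Put $\phi_0=\log\rho$. On a neighborhood of $\mathcal R$ of sufficiently small fixed radius, $\rho\ge1/8$ and both $\kappa$ and $\zeta$ are bounded. The first and second derivatives of $\phi_0,\phi_1,\phi_2$ are therefore bounded there. By (21), the martingales
$$Z_{i,t}=\sum_{j<\min(t,t^*)}\big\langle\nabla\phi_i(K_j),\,D_j-\mathbb E[D_j\mid\mathcal F_j]\big\rangle$$
have second moments at most $C\alpha^2$.

Fix a small $\eta>0$. By the inequalities of Markov and Doob, the event
$$\sum_{t<t^*}\|D_t\|^2\le\eta,\qquad \sup_t|Z_{i,t}|\le\tfrac18\quad(i=0,1,2)$$
has probability at least $1-C\alpha^2$. If $\eta$ is small enough, then on this event every step taken before $t^*$ stays in the neighborhood above and changes each $\phi_i$ by at most $1/2$. Taylor's formula also gives, for all finite $t'\le t\le t^*$,
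$$\Big|\phi_i(K_t)-\phi_i(K_{t'})-\sum_{j=t'}^{t-1}\frac{\alpha}{j}\,\dot\phi_i(K_j)\Big|\le\frac12. \tag{22}$$

*No exit.* Work on this event, and fix a finite $t\le t^*$. Suppose $\phi_i(K_t)>2$ for some $i\in\{1,2\}$. Let $t'$ be the smallest index such that $\phi_i(K_j)>2$ for all $t'\le j\le t$. Since $\phi_i(K_1)\le1$, we have $t'\ge2$ and $\phi_i(K_{t'})\le5/2$. By Lemma 7c), the sum in (22) is nonpositive. Hence $\phi_i(K_t)\le3$. It follows that $K_t\in\mathcal R$.

Applying (22) with $i=0$ and $t'=1$, together with Lemma 7b), gives
$$\frac{\omega\alpha}{2}\log t-\frac12\le\log\rho_t\le2\omega\alpha(1+\log t)+\frac12 .$$
The upper bound implies $\rho_t<e\,t^{2\omega\alpha}$. Neither exit condition holds at $t$, so $t^*=\infty$.

Lemma 7a) now gives the spectral bound for all $t$. The lower bound on $\rho_t$ and (13) give $J(K_t)\ge t^{\omega\alpha}/(eC_0)$. ■
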